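# Provably Sample-Efficient Imitation from Observation with Inverse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations often come without action labels. A common remedy is an inverse dynamics model, which infers actions from consecutive states. Such a model can be checked only on states that the learner reaches, and different actions may have the same effect, so existing guarantees rely instead on a forward model or on Bellman completeness. We show that inverse models suffice in every MDP. Given realizable classes $\Pi$ of policies and $\Phi$ of inverse models over $A$ actions, we match the expert's state-trajectory distribution to accuracy $\epsilon$ using $O(A\log(|\Pi||\Phi|)/\epsilon^2)$ demonstrations and reward-free episodes. This total is independent of the horizon and optimal up to a factor $\log A$. A second algorithm needs only $O(\log|\Pi|/\epsilon^2)$ demonstrations, which is optimal even with action labels, but its number of episodes grows linearly with the horizon. We prove that no algorithm has both advantages.

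## 1 Introduction

In imitation learning from observation, an agent sees the states visited by an expert but not the expert's actions. It may interact with the environment, and it receives no rewards. A widely used approach is to learn an inverse dynamics model and use it to interpret the demonstrations (Christiano et al., 2016; Torabi et al., 2018; Baker et al., 2022). An inverse model is only a classifier over actions, so it can be far simpler than a generative model of the next observation.

Two obstacles have stood in the way of a guarantee for this approach. Sun et al. (2019) point out that the model must be accurate on the expert's states, where no labels are available. Kidambi et al. (2021) point out that the expert's actions cannot be recovered unless the dynamics are injective. Both papers therefore use other assumptions. To our knowledge, the following question has remained open:

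*Is sample-efficient imitation from observation possible in an arbitrary MDP when only the expert's policy and the inverse dynamics are realizable?*

We answer it affirmatively and determine the sample complexity up to a factor $\log A$. We start from the idea behind Policy Adaptation with Data Aggregation (PADA; Song et al., 2020). Trajectory distributions can be matched one transition at a time, and no-regret learning on the learner's own states supplies all the accuracy this requires. PADA compares a learned forward model with a known source transition. Here neither distribution is available, and neither need be learnable.

Two constructions make one-step matching possible without them. The first is a *vote* among candidate policies. Whenever the vote produces the wrong next-state distribution, enough candidates are wrong in a way that playing the vote exposes. The second is a *test* in which each candidate uses its own inverse model to correct for distribution shift. The true candidate passes this test in expectation, however far the learner is from the expert.

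Sections 2 and 3 give background. Section 4 presents the horizon-free algorithm, Section 5 reduces the number of demonstrations, and Section 6 gives lower bounds. All proofs are in the appendices.

## 2 Related Work

**Imitation from Observation.** We normalize total rewards to $[0,1]$. FAIL (Sun et al., 2019) uses $\tilde O(H^5A/\epsilon^2)$ trajectories, times the log-size of its per-step classes. It has an additional error of $H^2$ times an inherent Bellman error. Its model-based variant assumes a forward class instead, and Song et al. (2024), who build on FAIL, retain a completeness assumption. MobILE (Kidambi et al., 2021) learns a forward model. For Gaussian models of eluder dimension $d_E$ it uses $\tilde O(H^4d_E/\epsilon^2)$ episodes, times the log-size of the class. Our main bound has no horizon factor, eluder dimension or completeness term. Unlike FAIL, our algorithms are not oracle-efficient.

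**Inverse Dynamics Models.** Morin et al. (2026) prove consistency of inverse-model methods when labelled transitions are drawn from the expert's own distribution. We have no such data. Computing likelihood ratios from the conditional law of an action, as we do, is a form of conditional importance sampling (Rowland et al., 2020).

**Behavior Cloning.** With action labels, $O(\log|\Pi|/\epsilon^2)$ demonstrations suffice for stochastic experts at any horizon (Foster et al., 2024). Theorem 2 attains this rate without labels.

**Online Learning and Testing.** The reduction from model learning to no-regret learning follows Ross and Bagnell (2012) and Song et al. (2020). Our updates are second-order multiplicative weights (Cesa-Bianchi et al., 2007). The vote extends plurality voting with bandit feedback (Auer and Long, 1999) and is related to the centerpoint theorem (Rado, 1946) and its topological variants (Amenta et al., 2000). The tests draw on doubly robust independence testing (Shah and Peters, 2020) and on the antisymmetric scores of $\rho$-estimation (Baraud et al., 2017).

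## 3 Preliminaries

An MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$, an initial distribution and a transition function $f(s'|s,a)$. The time step may be included in the state. A policy maps states to distributions on $\mathcal A$. For an action distribution $x$, write $f_x(\cdot|s)=\sum_a x_af(\cdot|s,a)$, and use the same notation for policies.

Let $\rho_\pi$ be the law of $(s_1,\dots,s_{H+1})$ under $\pi$. The expert is $\pi^*$, with law $\rho^*$ and expectation $\mathbb E_*$. The learner receives $N$ independent samples from $\rho^*$ and runs $T$ episodes from the initial distribution. Rewards depend only on states and total between 0 and 1. Hence expected returns satisfy $|J(\pi)-J(\pi^*)|\le\|\rho_\pi-\rho^*\|$, where $\|\cdot\|$ is total variation distance.

We use the divergences
$$D^2(q,p)=\tfrac12\sum(\sqrt q-\sqrt p)^2,\qquad \Delta(q,p)=\tfrac12\sum\frac{(q-p)^2}{q+p}.$$
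They satisfy $\|q-p\|^2\le2D^2$ and $D^2\le\Delta\le1$. The *discriminator* of $q$ against $p$ is $u=(q-p)/(q+p)$. With $m=(q+p)/2$ we have $q=m(1+u)$ and $p=m(1-u)$, so
$$\mathbb E_qu=-\mathbb E_pu=\mathbb E_mu^2=\Delta,\qquad \mathbb E_qu^2\le2\Delta,\qquad\mathbb E_pu^2\le2\Delta.\tag{1}$$

Throughout, "the first $h$" with a property ranges over $\{1,\dots,H+1\}$ and equals $H+1$ if there is none. The letter $C$ denotes universal constants.

## 4 Imitation with Inverse Models

### 4.1 Basic Definitions

An inverse model $\phi$ maps each pair $(s,s')$ to a distribution on $\mathcal A$. Let $Z(s,s')=\sum_af(s'|s,a)$. A *true* inverse model satisfies $\phi^*(a|s,s')=f(s'|s,a)/Z(s,s')$ whenever $Z(s,s')>0$. This is the posterior of a uniformly random action, so it exists in every MDP. It satisfies
$$f_x(s'|s)=Z(s,s')\,\langle x,\phi^*(s,s')\rangle.\tag{2}$$
The unknown $Z$ cancels in ratios. Define
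$$u^\phi_{\pi',\pi}(s,s')=\frac{\langle\pi'(s)-\pi(s),\phi(s,s')\rangle}{\langle\pi'(s)+\pi(s),\phi(s,s')\rangle}\in[-1,1],$$
with value 0 when the denominator vanishes. For $\phi=\phi^*$, this is the discriminator of $f_{\pi'}(\cdot|s)$ against $f_\pi(\cdot|s)$.

For action distributions $x$ and $p$, let $\lambda(x,p)=\min_{a:x_a>0}p_a/x_a\in[0,1]$. This is the rate at which rejection sampling turns actions drawn from $p$ into actions drawn from $x$.

**Definition (Vote).** Let $\nu$ be a finitely supported law on action distributions. An action distribution $p$ is a *vote* of $\nu$ if, for every $y\in\mathbb R^A$ with $\langle y,p\rangle=1$,
$$\mathbb E_{x\sim\nu}\min\{1,\ \lambda(x,p)\langle y,x\rangle_+\}\ge\frac1{2A}.\tag{3}$$

A vote always exists (Lemma 3), and it does not depend on the dynamics. If every $x$ is a point mass, the plurality action is a vote.

### 4.2 Algorithm

Let $\Theta=\Pi\times\Phi$. The algorithm keeps weights $\nu_t$ on *candidates* and $\mu_t$ on *critics*. After observing a test $G_t(x,y)$ of each candidate $x$ by each critic $y$, it sets
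$$\begin{aligned}\nu_{t+1}(x)&\propto\nu_t(x)\exp\big(-\mathbb E_{y\sim\mu_t}G_t(x,y)\big),\\ \mu_{t+1}(y)&\propto\mu_t(y)\exp\big(\mathbb E_{x\sim\nu_t}[G_t(x,y)-3G_t(x,y)^2]\big).\end{aligned}\tag{4}$$

> **Algorithm 1: Imitation by Voting and Testing**
>
> Initialize $\nu_1$ and $\mu_1$ uniformly on $\Theta$. For $t=1,\dots,T$:
> 1. Define $p_t(s)$ as a vote of the law of $\pi(s)$ under $(\pi,\phi)\sim\nu_t$.
> 2. Run $p_t$ for one episode, and read the $t$-th demonstration.
> 3. Compute $G_t$ by (5) and update by (4).
>
> Output $p_1,\dots,p_T$.

To define the test, fix $p=p_t$, a candidate $(\pi,\phi)$ and a critic $(\pi',\phi')$. At step $k$, policies are evaluated at $s_k$ and inverse models at $(s_k,s_{k+1})$.

Let $\omega^L$ be the learner's trajectory, including its actions. Form $\omega^E$ by labelling each transition of the demonstration with an independent draw from
$$\beta(a)=p(a)\phi'(a)/\langle p,\phi'\rangle,$$
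taking $\beta=p$ if the denominator vanishes. On either labelled trajectory, define
$$K_h=\prod_{k<h}\frac{\langle\pi,\phi\rangle\,\beta(a_k)}{p(a_k)\,\phi(a_k)},\qquad L_h=\prod_{k<h}\frac{\langle\pi',\phi'\rangle}{\langle p,\phi'\rangle}.$$
A product is $+\infty$ if any of its denominators vanishes. These are the likelihood ratios between the two labelled processes as claimed by the candidate and by the critic, respectively.

Let $u_k=u^{\phi'}_{\pi',\pi}(s_k,s_{k+1})$, $\lambda_k=\lambda(\pi,p)$ and $\kappa_k=\lambda_k\pi(a_k)/p(a_k)\in[0,1]$. Set
$$S_h=\sum_{k<h}\lambda_ku_k,\qquad U_h=\sum_{k<h}K_k\kappa_ku_k.$$
Let $\zeta$ be the first $h$ with $L_h\notin[\frac12,2]$. Let $\sigma$ be the minimum of $\zeta$ and the first $h$ with $K_h>4$, $|S_h|>1$ or $|U_h|>1$. With $B=\{\sigma<\zeta,\ K_\sigma>4\}$, the test is
$$G=\tfrac1{240}\Big[S_\sigma(\omega^E)-U_\sigma(\omega^L)+4\cdot\mathbf 1_B(\omega^L)-\mathbf 1_B(\omega^E)\Big].\tag{5}$$

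For the true candidate, the first two terms cancel in expectation. The last two penalize a candidate that ends the test early by falsely claiming a large likelihood ratio.

### 4.3 Analysis

**Assumption 1 (Realizability).** The classes $\Pi$ and $\Phi$ are finite, $\pi^*\in\Pi$, and $\Phi$ contains a true inverse model $\phi^*$.

**Remark.** A realizable forward class $\mathcal F$ induces a realizable $\Phi$ with $|\Phi|\le|\mathcal F|$, but the converse fails. If $f(x',z'|x,z,a)=g(x'|x,a)\,n(z'|x,z,x')$, then the noise kernel $n$ cancels from $\phi^*$. One class $\Phi$ therefore serves for all such noise processes.

**Theorem 1 (Main Theorem).** *Under Assumption 1, for every $T$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^TD^2(\rho^*,\rho_{p_t})\le C\,A\log(|\Pi||\Phi|).$$

The proof is in Appendix A. The cumulative error is bounded independently of $T$, $H$ and $|\mathcal S|$. Cauchy–Schwarz gives the following.

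**Corollary 1 (Sample Complexity and Regret).** *For $\hat\pi$ drawn uniformly from $p_1,\dots,p_T$, we have $\mathbb E\|\rho_{\hat\pi}-\rho^*\|\le\epsilon$ with*
$$N=T=O\big(A\log(|\Pi||\Phi|)/\epsilon^2\big).$$
*Moreover, $\mathbb E\sum_t|J(\pi^*)-J(p_t)|=O\big(\sqrt{AT\log(|\Pi||\Phi|)}\big)$.*

**Remark.** The expert enters only through $\rho^*$. It may act in a different MDP with different actions, provided that some policy in $\Pi$ reproduces its state-trajectory law in the learner's MDP.

## 5 Learning from Fewer Demonstrations

Algorithm 1 consumes one demonstration per episode. We now use demonstrations only to weight policies. Inverse models are learned with PADA's sampling scheme, which takes one uniform action at a uniformly chosen step.

### 5.1 Comparing Two Policies

Given $\pi',\pi,\phi$ and a state trajectory, let
$$u_k=u^\phi_{\pi',\pi}(s_k,s_{k+1}),\qquad S_h=\sum_{k<h}u_k,\qquad V_h=\sum_{k<h}u_k^2.$$
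Let $\sigma$ be the first $h$ with $|S_h|>1$ or $V_h>\frac1{16}$. The score $\Psi^\phi_{\pi',\pi}=S_\sigma$ lies in $[-2,2]$ and changes sign when the two policies are exchanged.

### 5.2 Testing an Inverse Model

Candidates are now models $\phi\in\Phi$, and critics are pairs $(\pi',\phi')\in\Theta$. Suppose an episode follows $\pi$ to $s_h$ and then takes action $a$.

Define $u',S',V'$ as above with $\phi'$ in place of $\phi$. Let $\xi$ be the first $h$ with $|S'_h|>128$ or $V'_h>\frac14$, and let $\gamma=\min(\sigma,\xi)$. Since $\log\frac{1+u}{1-u}\le2u+u^2$ for $|u|\le\frac12$, for $h<\xi$ we have
$$L_h:=\prod_{k<h}\frac{1+u'_k}{1-u'_k}\le\Lambda:=e^{257}.$$
Put $m=(\pi+\pi')/2$ and $\eta=2^{-22}/\Lambda$. The test is zero if $h\ge\gamma$. Otherwise it is
$$G=\eta L_h(X+130Y),\tag{6}$$
where
$$X=\Big(1-\frac{S_h}4\Big)\big(m(a)u_h^2-\pi'(a)u_h\big),\qquad Y=(u'_h-u_h)\Big(\frac{\pi'(a)-\pi(a)}2-m(a)u_h\Big).$$
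The term $Y$ checks how well $\phi$ predicts the action. The term $X$ detects small biases that would otherwise accumulate along the trajectory.

> **Algorithm 2: Imitation with Few Demonstrations**
>
> Initialize $w_1,\nu_1,\mu_1$ uniformly on $\Pi,\Phi,\Theta$. For $i=1,\dots,N$:
> 1. In each of the next $n$ episodes $t$, draw $\pi\sim w_i$ and a uniform $h\in\{1,\dots,H\}$. Follow $\pi$ to $s_h$, take a uniform action, and update by (4) with the test (6).
> 2. Read demonstration $\tau_i$. Summing over these $n$ episodes, set
> $$w_{i+1}(\pi')=w_i(\pi')\Big(1+\frac1{16n}\sum_t\mathbb E_{\pi\sim w_i,\,\phi\sim\nu_t}\Psi^\phi_{\pi',\pi}(\tau_i)\Big).$$
>
> Output $\hat\pi\sim\frac1N\sum_{i\le N}w_i$.

**Theorem 2.** *Under Assumption 1, with $T=nN$ episodes, Algorithm 2 returns $\hat\pi\in\Pi$ satisfying*
$$\mathbb E\,D^2(\rho^*,\rho_{\hat\pi})\le C\Big(\frac{\log|\Pi|}N+\frac{HA\log(|\Pi||\Phi|)}T\Big).$$

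The proof is in Appendix B. The number of demonstrations needed does not depend on $A$, $H$ or $\Phi$.

## 6 Lower Bounds

The following bounds apply to every algorithm, including those that output history-dependent policies. In (a)–(c), *error* means the worst case of $\mathbb E\|\rho_{\hat\pi}-\rho^*\|$ over instances satisfying Assumption 1.

**Theorem 3.** *There is a universal $c>0$ such that the following hold for all $A\ge2$, $H,k\ge1$ and $0<\epsilon\le\frac1{16}$.*

*(a) For some classes with $|\Pi|,|\Phi|\le A^k$, error below $\epsilon$ requires $T\ge cAk/\epsilon^2$, regardless of $N$.*

*(b) For some classes with $|\Pi|=2^k$ and $|\Phi|=1$, error below $\epsilon$ requires $N\ge ck/\epsilon^2$, regardless of $T$ and even with action labels.*

*(c) For every $N$, there are classes with $|\Pi|\le HA$ and $|\Phi|\le2^{N+6}HA$ for which error below $\frac13$ with $N$ demonstrations requires $T+1>H(A-1)/8$.*

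*(d) Suppose $\Phi$ is replaced by a class of two functions that contains the expert's value function. For $A=2$, $H\ge3$ and any $N$, there are problems with $|\Pi|=2^H$ on which expected suboptimality below $\frac13$ requires $T+1>2^{H-3}$.*

The proof is in Appendix C. By (a), the total sample size in Corollary 1 is optimal up to a factor $\log A$. By (b), the number of demonstrations in Theorem 2 is optimal.

Taking $N=\Theta(\log(HA))$ in (c) shows that the two guarantees cannot be combined. In that regime $\Omega(HA)$ episodes are necessary for constant error, and Theorem 2 uses $O(HA\log(HA))$. Part (d) shows that the policy and value realizability assumed by Sun et al. (2019) cannot replace Assumption 1 on its own.

## 7 Conclusion

Realizable policies and inverse models suffice for imitation from observation, at a sample cost that does not depend on the horizon. With more interaction, unlabelled demonstrations attain the same minimax rate as labelled ones.

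These results are statistical. The algorithms enumerate their classes, we give no efficient procedure for computing a vote, and the constants are very large, especially in Theorem 2. Oracle-efficient algorithms, misspecified classes and the full tradeoff between $N$ and $T$ remain open.

## References

- Amenta, Bern, Eppstein, Teng. Regression depth and center points. *Discrete Comput. Geom.*, 2000.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Auer, Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- Baker et al. Video PreTraining (VPT): Learning to act by watching unlabeled online videos. *NeurIPS*, 2022.
- Baraud, Birgé, Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
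- Christiano et al. Transfer from simulation to real world through learning deep inverse dynamics model. Preprint, 2016.
- Foster, Block, Misra. Is behavior cloning all you need? arXiv:2407.15007, 2024.
- Jayram. Hellinger strikes back. *APPROX-RANDOM*, 2009.
- Kidambi, Chang, Sun. MobILE: Model-based imitation learning from observation alone. *NeurIPS*, 2021.
- Knaster, Kuratowski, Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.*, 1929.
- Krishnamurthy, Agarwal, Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Morin, Byeon, Jolicoeur-Martineau, Lachapelle. On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762, 2026.
- Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- Ross, Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.
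- Rowland et al. Conditional importance sampling for off-policy learning. *AISTATS*, 2020.
- Shah, Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
- Song, Bagnell, Singh. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.
- Song, Mavalankar, Sun, Gao. Provably efficient model-based policy adaptation. *ICML*, 2020.
- Sun, Vemula, Boots, Bagnell. Provably efficient imitation learning from observation alone. *ICML*, 2019.
- Torabi, Warnell, Stone. Behavioral cloning from observation. *IJCAI*, 2018.

## A Analysis of Algorithm 1 (Proof of Theorem 1)

We first pass from transitions to trajectories. The following lemma plays the role of PADA's telescoping argument. It is a stopped form of Hellinger subadditivity (Jayram, 2009).

**Lemma 1 (One-Step Matching).** *For a policy $p$, let*
$$d(s)=\Delta\big(f_{\pi^*}(\cdot|s),f_p(\cdot|s)\big),\qquad L_h=\prod_{k<h}\frac{f_{\pi^*}(s_{k+1}|s_k)}{f_p(s_{k+1}|s_k)}.$$
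*Let $\zeta$ be the first $h$ with $L_h\notin[\frac12,2]$, and let $W=\sum_{h<\zeta}d(s_h)$. For every stopping time $\sigma$ of the state sequence,*
$$D^2(\rho^*,\rho_p)\le54\,\mathbb E_*\sum_{h<\min(\sigma,\zeta)}d(s_h)+2\rho^*(\sigma<\zeta).\tag{7}$$
*In particular, $D^2(\rho^*,\rho_p)\le110\,\mathbb E_*\min(1,W)$.*

*Proof.* Let $\gamma=\min(\sigma,\zeta)$, and let $D_\gamma^2$ be the squared Hellinger distance between the two laws of $(s_1,\dots,s_\gamma)$. Telescoping gives
$$D_\gamma^2=1-\mathbb E_*L_\gamma^{-1/2}=\mathbb E_*\sum_{h<\gamma}L_h^{-1/2}D^2\big(f_{\pi^*}(\cdot|s_h),f_p(\cdot|s_h)\big)\le\sqrt2\,\mathbb E_*\sum_{h<\gamma}d(s_h).$$

Consider a stopped prefix with mass $x$ under $\rho^*$ and mass $y$ under $\rho_p$. If $\gamma\le H$, its continuations contribute at most $(x+y)/2\le\frac32x+(\sqrt x-\sqrt y)^2$ to $D^2(\rho^*,\rho_p)$. Hence
$$D^2(\rho^*,\rho_p)\le2D_\gamma^2+\tfrac32\rho^*(\gamma\le H).$$
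If $\gamma\le H$, then either $\sigma<\zeta$ or $x/y\notin[\frac12,2]$. The second case implies $x\le12(\sqrt x-\sqrt y)^2$, so it has $\rho^*$-probability at most $24D_\gamma^2$. Since $38\sqrt2<54$, this proves (7).

For the last claim, take $\sigma$ to be the first $h$ with $\sum_{k<h}d(s_k)>1$. The sum in (7) is then at most $2\min(1,W)$, and $\mathbf 1\{\sigma<\zeta\}\le\min(1,W)$. ∎

Thus errors matter only while the two trajectory laws are comparable. Next we bound the total evidence that one critic can collect.

**Lemma 2 (No-Regret Testing).** *Run (4) from uniform weights on finite sets $\mathcal X$ and $\mathcal Y$, with $|G_t|\le\frac14$. Suppose that $x^*$ satisfies $\mathbb E[G_t(x^*,y)\mid\text{past}]\le0$ for all $t$ and $y$. Then for every fixed $y^*$,*
$$\mathbb E\sum_t\mathbb E_{x\sim\nu_t}\big[G_t(x,y^*)-3G_t(x,y^*)^2\big]\le\log(|\mathcal X||\mathcal Y|).$$

*Proof.* For $|g|\le\frac14$ we have $e^{-g}\le1-(g-g^2)$ and $e^{g-3g^2}\le1+(g-g^2)$. Let $z=\mathbb E_{\nu_t\otimes\mu_t}[G_t-G_t^2]$. By Jensen's inequality, the two normalizers in (4) are at most $1-z$ and $1+z$, so their product is at most 1. Therefore
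$$1\ge\nu_{T+1}(x^*)\mu_{T+1}(y^*)\ge\frac1{|\mathcal X||\mathcal Y|}\exp\sum_t\Big(\mathbb E_{x\sim\nu_t}[G_t-3G_t^2](x,y^*)-\mathbb E_{y\sim\mu_t}G_t(x^*,y)\Big).$$
Take logarithms and expectations. ∎

**Lemma 3 (Votes).** *Every finitely supported $\nu$ has a vote. If $p$ is a vote of $\nu$, then for every state $s$ and every distribution $q$ on $\mathcal S$, the function $g(x)=\Delta(q,f_x(\cdot|s))$ satisfies*
$$\mathbb E_{x\sim\nu}\min\{g(p),\ \lambda(x,p)g(x)\}\ge\frac{g(p)}{2A}.\tag{8}$$

*Proof.* We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed subsets $(C_a)_{a\in\mathcal A}$ of the simplex have a common point if, for every $I\subseteq\mathcal A$, the face spanned by $I$ lies in $\bigcup_{a\in I}C_a$.

Let $M(p,y)$ be the left side of (3), which is continuous. Suppose there is no vote. Then
$$Y(p)=\{y:\langle y,p\rangle=1,\ M(p,y)<1/(2A)\}$$
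is nonempty for every $p$. If $y\in Y(p)$, then $y/\langle y,p'\rangle\in Y(p')$ for all $p'$ near $p$. Compactness and a partition of unity therefore give a continuous map $y(p)\in\operatorname{conv}Y(p)$.

Since $\sum_ap_ay_a(p)=1$, the sets $C_a=\{p:p_ay_a(p)\ge1/A\}$ satisfy the covering condition. Let $p$ be a common point. It has full support, and for every action distribution $x$,
$$\lambda(x,p)\langle y(p),x\rangle\ge\frac{\lambda(x,p)}A\sum_a\frac{x_a}{p_a}\ge\frac1A.$$

The set $Y(p)$ lies in an affine space of dimension $A-1$. By Carathéodory's theorem, $y(p)$ is a convex combination $\sum_{i=1}^A\alpha_iy^i$ with $y^i\in Y(p)$. Put $z_i=\lambda(x,p)\langle y^i,x\rangle_+$, so that $\sum_i\alpha_iz_i\ge1/A$. Considering separately whether some $z_i$ exceeds 1, we get
$$\sum_i(\alpha_i+1/A)\min(1,z_i)\ge1/A.$$
Averaging over $x\sim\nu$ gives $1/A\le\sum_i(\alpha_i+1/A)M(p,y^i)<1/A$, a contradiction.

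For (8), assume $g(p)>0$ and let $v$ be the discriminator of $q$ against $f_p(\cdot|s)$. Define
$$y_a=\sum_{s'}\Big[\big(q(s')-f(s'|s,a)\big)v(s')-\tfrac12\big(q(s')+f(s'|s,a)\big)v(s')^2\Big].$$
Maximizing each summand of $\langle y,x\rangle$ over $v(s')$ shows that $\langle y,x\rangle\le g(x)$, with equality at $x=p$. Now apply (3) to $y/g(p)$. ∎

An error of the vote therefore implies errors among the candidates. It remains to show that the test detects them. Let $\theta^*=(\pi^*,\phi^*)$.

**Lemma 4 (Validity and Power of the Test).** *Fix $p$. The test (5) satisfies $|G|\le\frac14$ and $\mathbb EG(\theta^*,\theta')\le0$ for every critic $\theta'$. For a candidate $\theta=(\pi,\phi)$, let*
$$e^\theta(s)=\lambda(\pi(s),p(s))\,\Delta\big(f_{\pi^*}(\cdot|s),f_\pi(\cdot|s)\big).$$
*With $\zeta$ as in Lemma 1,*
$$\mathbb E_*\min\Big\{1,\sum_{h<\zeta}e^\theta(s_h)\Big\}\le9600\,\mathbb E\big[G(\theta,\theta^*)-3G(\theta,\theta^*)^2\big].$$

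*Proof.* The stopping rule gives $|S_\sigma|\le2$ and $|U_\sigma|\le5$, so $|G|\le11/240$.

Let $P$ and $Q$ be the laws of $\omega^L$ and $\omega^E$. Their one-step laws for $(a,s')$ are $p(a)f(s'|s,a)$ and $f_{\pi^*}(s'|s)\beta(a)$. Conditional expectations below are given the prefix $(s_1,a_1,\dots,s_h)$, which determines $K_h,L_h,S_h,U_h$ and the event $\{h<\sigma\}$. For any bounded $v$,
$$\mathbb E_P[\kappa_hv(s_{h+1})\mid\text{prefix}]=\lambda_h\,\mathbb E_{f_\pi(\cdot|s_h)}v.\tag{9}$$

*Validity.* Let the candidate be $\theta^*$. By (2), $Q=K_hP$ on every prefix with finite $K_h$. Together with (9), this gives
$$\mathbb E_QS_\sigma=\sum_h\mathbb E_P\big[\mathbf 1\{h<\sigma\}K_h\lambda_h\mathbb E_{f_{\pi^*}(\cdot|s_h)}u_h\big]=\mathbb E_PU_\sigma.$$
Also $K_\sigma$ is finite $P$-almost surely, so $Q(B)\ge4P(B)$. Hence $\mathbb EG\le0$.

*Power.* Let the critic be $\theta^*$. By (2), $Q=L_hP$ on prefixes with finite $L_h$, and $\zeta$ agrees $Q$-almost surely with the time in Lemma 1. In particular, $Q\le2P$ on prefixes stopped at $\sigma<\zeta$, so $Q(B)\le2P(B)$. Moreover, $u_h$ is the true discriminator of $f_{\pi^*}$ against $f_\pi$.

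Write $e_h=e^\theta(s_h)$ and define
$$\alpha=\mathbb E_Q\sum_{h<\sigma}e_h,\qquad\alpha'=\mathbb E_P\sum_{h<\sigma}K_he_h,\qquad\Gamma=\alpha+\alpha'+2P(B).$$
By (1) and (9), for $h<\sigma$:

- Under $Q$, the increment of $S$ has conditional mean $e_h$ and second moment at most $2e_h$.
- Under $P$, the increment of $U$ has conditional mean $-K_he_h$ and second moment at most $2K_h^2e_h\le8K_he_h$.

Since $|S_h|,|U_h|\le1$ for $h<\sigma$, telescoping the squares gives $\mathbb E_QS_\sigma^2\le4\alpha$ and $\mathbb E_PU_\sigma^2\le10\alpha'$. Consequently,
$$\mathbb EG\ge\frac\Gamma{240},\qquad\mathbb EG^2\le\frac{4\,(4\alpha+10\alpha'+18P(B))}{240^2}\le\frac{40\Gamma}{240^2}.$$
So $\mathbb E[G-3G^2]\ge\Gamma/480$.

If $\sigma<\zeta$, then $|S_\sigma|>1$, $|U_\sigma|>1$, or $B$ occurs. Markov's inequality and $Q\le2P$ give $Q(\sigma<\zeta)\le4\alpha+20\alpha'+2P(B)$. Finally,
$$\mathbb E_*\min\Big\{1,\sum_{h<\zeta}e_h\Big\}\le\alpha+Q(\sigma<\zeta)\le20\Gamma.\qquad∎$$

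*Proof of Theorem 1.* Condition on the past before round $t$, and use the notation of Lemma 1 with $p=p_t$. Define
$$W^\theta=\sum_{h<\zeta}\min\{d(s_h),e^\theta(s_h)\}\in[0,W].$$
The time $\zeta$ does not depend on $\theta$, so (8) gives $\mathbb E_{\theta\sim\nu_t}W^\theta\ge W/(2A)$ on every trajectory. When $W>0$, concavity gives $\min(1,W^\theta)\ge(W^\theta/W)\min(1,W)$. Hence
$$\min(1,W)\le2A\,\mathbb E_{\theta\sim\nu_t}\min(1,W^\theta).$$
Lemmas 1 and 4 now yield
$$D^2(\rho^*,\rho_{p_t})\le CA\,\mathbb E_{\theta\sim\nu_t}\mathbb E\big[G_t(\theta,\theta^*)-3G_t(\theta,\theta^*)^2\mid\text{past}\big].$$
Sum over $t$ and apply Lemma 2 with $x^*=y^*=\theta^*$. ∎

## B Analysis of Algorithm 2 (Proof of Theorem 2)

We use the notation of Section 5 and put $F(x)=x-x^2/16$. The next lemma shows that when $\pi$ is far from the expert, either the demonstrations favor $\pi^*$ or the inverse model fails its test.

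**Lemma 5.** *Fix the roll-in policy $\pi$. The test (6) satisfies $|G|\le\frac14$ and $\mathbb EG(\phi^*,\theta')=0$ for all $\theta'$. For every $\phi$,*
$$D^2(\rho^*,\rho_\pi)\le C\Big(\mathbb E_*F(\Psi^\phi_{\pi^*,\pi})+\frac{HA}\eta\,\mathbb E\big[G(\phi,\theta^*)-3G(\phi,\theta^*)^2\big]\Big).$$

*Proof.* For $h<\gamma$ we have $|X|\le4m(a)|u_h|$ and $|Y|\le2m(a)|u'_h-u_h|$. Thus $|G|\le\frac14$, and
$$(X+130Y)^2\le2^{17}m(a)\big(u_h^2+(u'_h-u_h)^2\big).\tag{10}$$

Let $\mathbb E_x$ denote expectation over $s_{h+1}\sim f_x(\cdot|s_h)$, and let $u^*=u^{\phi^*}_{\pi',\pi}$. The action is uniform and $(f_{\pi'}-f_\pi)/2=f_mu^*$. So, given the states up to $s_h$,
$$A\,\mathbb EX=(1-S_h/4)(\mathbb E_mu_h^2-\mathbb E_{\pi'}u_h),\qquad A\,\mathbb EY=\mathbb E_m[(u'_h-u_h)(u_h^*-u_h)].$$
If $\phi=\phi^*$, then $u=u^*$ and both expressions vanish, the first by (1).

Now let the critic be $\theta^*$. Then $u'=u^*$, and $\rho^*=L_h\rho_\pi$ on prefixes with $h<\xi$. Define
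$$\mathcal V=\mathbb E_*\sum_{h<\gamma}\mathbb E_mu_h^2,\qquad\mathcal E=\mathbb E_*\sum_{h<\gamma}\mathbb E_m(u_h-u_h^*)^2,$$
$$b=\mathbb E_*\sum_{h<\gamma}(1-S_h/4)(\mathbb E_mu_h^2-\mathbb E_{\pi^*}u_h).$$
With $d$ as in Lemma 1 for $p=\pi$, equation (1) gives
$$\mathcal D:=\mathbb E_*\sum_{h<\gamma}d(s_h)\le2(\mathcal V+\mathcal E).$$
Changing measure, we get $HA\,\mathbb EG=\eta(b+130\mathcal E)$. By (10), $HA\,\mathbb EG^2\le2^{17}\eta^2\Lambda(\mathcal V+\mathcal E)$. Therefore
$$\frac{HA}\eta\mathbb E[G-3G^2]\ge b+130\mathcal E-\frac{\mathcal V+\mathcal E}8.\tag{11}$$

We next bound $\rho^*(\xi<\sigma)$. On this event $V_\gamma\le\frac1{16}$, and one of two cases holds.

- $V'_\gamma>\frac14$. The triangle inequality in $\ell^2$ gives $\sum_{h<\gamma}(u_h-u_h^*)^2\ge\frac1{16}$. Since $f_{\pi^*}\le2f_m$, this has probability at most $32\mathcal E$.
- $|S'_\gamma|>128$. By (1), $S'_\gamma$ is the sum of $\sum_{h<\gamma}d(s_h)$ and a stopped martingale with second moment at most $2\mathcal D$. One of the two exceeds 64 in absolute value, which has probability at most $\mathcal D/64+2\mathcal D/64^2\le\mathcal D/32$.

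Hence
$$\rho^*(\xi<\sigma)\le32\mathcal E+(\mathcal V+\mathcal E)/16.\tag{12}$$

The increment of $S_h-S_h^2/8$ is $(1-S_h/4)u_h-u_h^2/8$. Using $|S_h|\le1$ and $\mathbb E_{\pi^*}u_h^2\le2\mathbb E_mu_h^2$, we obtain
$$\mathbb E_*[S_\gamma-S_\gamma^2/8]\ge\mathcal V/2-b.$$
The score $S_\sigma$ equals $S_\gamma$ unless $\xi<\sigma$, and the range of $F$ on $[-2,2]$ has length 4. So (12) gives
$$\mathbb E_*F(\Psi^\phi_{\pi^*,\pi})\ge\mathcal V/4-b-129\mathcal E+\mathbb E_*S_\gamma^2/16.\tag{13}$$

Adding (11) and (13) cancels $b$. Their right sides sum to at least $(\mathcal V+\mathcal E+\mathbb E_*S_\gamma^2)/16$. On the other hand, (7) with the stopping time $\gamma$ gives
$$D^2(\rho^*,\rho_\pi)\le54\mathcal D+2\rho^*(\gamma\le H),$$
and Markov's inequality gives
$$\rho^*(\gamma\le H)\le\rho^*(\xi<\sigma)+32\mathcal V+\mathbb E_*S_\gamma^2.$$
With (12), this shows $D^2(\rho^*,\rho_\pi)\le C(\mathcal V+\mathcal E+\mathbb E_*S_\gamma^2)$. ∎

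*Proof of Theorem 2.* The update factors for $w_i$ lie in $[\frac78,\frac98]$. By antisymmetry of $\Psi$, each $w_i$ sums to 1.

Let $i(t)$ be the iteration containing episode $t$. From $w_{N+1}(\pi^*)\le1$, the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac18$, and concavity of $F$, we get
$$\sum_{t=1}^T\mathbb E_{\pi\sim w_{i(t)},\,\phi\sim\nu_t}F\big(\Psi^\phi_{\pi^*,\pi}(\tau_{i(t)})\big)\le16n\log|\Pi|.$$
The demonstration $\tau_{i(t)}$ is read only after episode $t$, so it is independent of $(w_{i(t)},\nu_t)$. Average Lemma 5 over $\pi\sim w_{i(t)}$ and $\phi\sim\nu_t$, sum over $t$, and apply Lemma 2 with $x^*=\phi^*$ and $y^*=\theta^*$. This gives
$$T\,\mathbb ED^2(\rho^*,\rho_{\hat\pi})\le C\Big(16n\log|\Pi|+\frac{HA}\eta\log(|\Pi||\Phi|^2)\Big).$$
Divide by $T=nN$ and recall that $\eta$ is a universal constant. ∎

## C Lower Bound Constructions (Proof of Theorem 3)

Parts (a) and (b) are standard testing arguments. Part (a) follows Auer et al. (2002) and extends the bandit example of Kidambi et al. (2021). Part (d) uses a combination lock, as in Krishnamurthy et al. (2016). Number the actions $0,\dots,A-1$ and put $\delta=4\epsilon$. In (a)–(c), the classes contain one expert policy and one true inverse model for each instance.

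**(a)** The initial state $j$ is uniform on $\{1,\dots,k\}$. The next state is an absorbing pair $(j,y)$. The bit $y$ has mean $\frac12+\delta$ under a special action $a_j$, and mean $\frac12$ otherwise. The expert plays $a_j$, so the law of the demonstrations does not depend on the special actions. Draw these actions independently and uniformly.

Fix $j$ and the other special actions. Compare with the experiment that has the same demonstrations but no special action at $j$. Let $n_a$ be the expected number of plays of $(j,a)$ in that experiment, so $\sum_an_a=T/k$. Its KL divergence to the instance with $a_j=a$ is at most $4\delta^2n_a$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\hat\pi(a_j|j)\le1/A+\sqrt{2\delta^2T/(Ak)}.$$
This is at most $\frac34$ if $T\le Ak/(32\delta^2)$. The event $\{y=1\}$ then witnesses an error of at least $\delta/4=\epsilon$.

**(b)** Use the same initial states, and let action $a$ lead from $j$ to the absorbing state $(j,a)$. The expert plays action 1 with probability $\frac12\pm\delta$ and action 0 otherwise, with an independent uniform sign for each $j$. Interaction reveals nothing about the signs.

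Flipping one sign changes the law of the demonstrations by a KL divergence of at most $22\delta^2N/k$. If $N\le k/(44\delta^2)$, the two laws are within total variation $\frac12$. Le Cam's two-point bound then gives $\mathbb E|\hat\pi(1|j)-\pi^*(1|j)|\ge\delta/2$ for every $j$, so the error is at least $2\epsilon$.

**(c)** Let $r=N+6$. The states are pairs $(h,x)$ with $x\in\mathbb F_2^r$, together with an absorbing failure state. Episodes start at $(1,0)$.

Draw a step $h^*\le H$, an action $a^*\ne0$ and a nonzero vector $v$, all uniformly. Action 0 moves to the next layer with uniform $x$. At step $h^*$, action $a^*$ moves to the next layer with $x$ uniform on $v^\perp$. Every other action fails. The expert plays $a^*$ at step $h^*$ and 0 elsewhere. The classes have the stated sizes.

The $N$ demonstrated vectors in layer $h^*+1$ are linearly independent except with probability at most $2^{N-r+1}=\frac1{32}$. Given independence, and after averaging over $v$, they are uniform among independent tuples, by invariance under invertible linear maps. Both statements also hold for fully uniform vectors. So the demonstrations are within total variation $\frac1{32}$ of uniform ones, which do not depend on $(h^*,a^*)$.

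Count a run of $\hat\pi$ as episode $T+1$. Until the pair $(h^*,a^*)$ is played, the environment behaves as if every nonzero action fails. In that environment each episode tries at most one pair. So the special pair is played with probability at most
$$\frac1{32}+\frac{T+1}{H(A-1)}.$$
The last episode reaches $v^\perp$ in layer $h^*+1$ without playing the special pair with probability at most $\frac12$. The expert always reaches it. If $T+1\le H(A-1)/8$, the error is therefore at least $\frac12-\frac18-\frac1{32}>\frac13$.

**(d)** Each of the layers $2,\dots,H$ has $2M$ states, of which a hidden uniformly random half are good. The initial state is good. Draw $z\in\{0,1\}^{H-1}$ and a bit $b$ uniformly.

At step $h<H$, action $z_h$ from a good state leads to a uniform good state. Every other state-action pair leads to a uniform bad state. At step $H$, a good state leads to the terminal state "ok", and a bad state leads to the terminal state named by the action taken. Terminal $b$ has reward 0, the other two terminals have reward 1, and there are no other rewards.

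The expert plays the sequence $(z,1-b)$, one of $2^H$ open-loop policies. Its value is 1 at every nonterminal state, so its value function is one of two known functions.

Given $j$ previously seen states in a layer and their types, a new visit repeats one of them with probability at most $j/M$. Otherwise it is uniform on the unseen states, whatever its type. For fixed $N$ and $T$, all observed states in layers $2,\dots,H$ can therefore be coupled with independent uniform labels, except with probability $o(1)$ as $M\to\infty$.

Under this coupling, reaching "ok" in any of $T+1$ episodes requires guessing $z$. This has probability at most $(T+1)2^{1-H}+o(1)$. The bit $b$ is independent of everything the learner observes, so a run that misses "ok" has expected reward $\frac12$. If $T+1\le2^{H-3}$, the expected suboptimality is at least $\frac38-o(1)$, which exceeds $\frac13$ for large $M$. ∎
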